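\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Distributional synthetic controls\\ without exact isometries or perfect fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article strengthens the identification theorem for distributional synthetic controls. That theorem needs untreated outcome distributions to evolve by a scaled isometry of the $2$-Wasserstein space, and it needs the controls to reproduce the treated unit before the intervention. We relax the first requirement and remove the second. Let distributions evolve by any bijection that changes ratios of Wasserstein distances by at most a factor $D<1.78$. Under a perfect fit, every interquantile range of the counterfactual lies within the factor $D$ of its synthetic counterpart, and this factor is sharp. Without any fit, we give a necessary and sufficient condition for the identified set to shrink to a point as $D\to1$. Two controls can satisfy it whatever the treated unit is. The set shrinks at rate $D-1$ for regular treated distributions and at rate $\sqrt{D-1}$ under a moment condition alone. Both rates are optimal. For maps that are not surjective, we obtain the sharp bias bound and show that fit becomes indispensable.
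\end{abstract}

\section{Introduction}
Synthetic controls \citep{AG,ADH} estimate the untreated outcome of a treated unit by a weighted average of control units. \citet{G23} extends the method to entire distributions by averaging quantile functions. His identification result, Theorem 1 of the arXiv version of that article, says that this average is the correct counterfactual if the causal model acts on distributions by scaled isometries of the $2$-Wasserstein space. The proof takes these isometries to be surjective. The conclusion also presupposes a perfect pre-treatment fit, since otherwise it fails even when no distribution changes over time.

Both requirements are demanding. Surjective scaled isometries form a three-parameter family \citep{K}, and a production function with even a slight kink lies outside it. A perfect fit asks finitely many weights to match a whole function. Later identification results in this framework keep the isometry assumption \citep{CF,Liu}, and the survey \citet{G25} regards linearity as effectively necessary, apart from Kloeckner's exotic isometries.

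In this article we let distributions evolve by any bijection of the Wasserstein space whose distortion is at most $D$, where
\[
1\le D<D_*:=\frac{\pi}{2\log(1+\sqrt2)}=1.782\ldots
\]
The case $D=1$ is the isometric model. For $D>1$ the model is nonparametric.

Our first result concerns the synthetic control itself (Theorem \ref{thm:dsc}). Under a perfect fit it recovers every counterfactual interquantile range up to the sharp factor $D$. Its error in the mean, at each quantile, and in Wasserstein distance is of order $D-1$. The bounds depend only on $D$ and observed quantities, and need no regularity beyond second moments.

Our second result dispenses with the fit (Theorem \ref{thm:nofit}). At $D=1$ the counterfactual is identified if and only if the treated unit shares certain symmetries with the controls whenever all controls have them. Typically the controls have none, so the treated distribution can be arbitrary. The same condition characterizes stable identification as $D\downarrow1$, and we determine the optimal rates.

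The key concept is the boundary of the cone of quantile functions. Distances between the observed units alone give a bias bound of order $\sqrt{D-1}$, and this is sharp for maps that are not surjective (Proposition \ref{prop:emb}). A bijection of distortion below $D_*$, however, must permute the finite-dimensional faces of the cone exactly. Each gap between neighboring support points is proportional to the distance to a face, so the distortion controls every gap separately. This also yields a stable version of Kloeckner's classification of isometries (Proposition \ref{prop:structure}).

This article complements work on the asymptotic optimality of the estimator \citep{ZZZ} and on outcomes in general metric spaces \citep{KZOM,OK}. For scalar outcomes, \citet{AL} penalize interpolation between distant units, and \citet{BFR} and \citet{NSB} bound the bias under Lipschitz conditions. On the geometric side we build on three ideas developed for exact isometries. \citet{K} and \citet{Lenze} recognize finitely supported measures from the geodesics that extend through them. \citet{ACL} separate two-point measures with different masses by means of rectifiable curves. \citet{GTV} describe the exotic isometries by an integral operator and a composition operator.

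\section{A relaxation of the causal model}
\subsection{The isometric model and approach}
Unit $1$ is treated and units $j=2,\ldots,J+1$ are controls. Unmarked sums run over the controls. We fix a pre-treatment period $t=0$ and a post-treatment period $t=1$. With more periods, the results apply to each such pair.

We identify a distribution with finite second moment with its left-continuous quantile function. The $2$-Wasserstein space is then the closed convex cone $K$ of nondecreasing functions in $H=L^2(0,1)$, with distance $\|x-x'\|$. Constants correspond to Dirac measures. Write
\[
x_j=F^{-1}_{Y_{j0}},\qquad y_j=F^{-1}_{Y_{j1,N}},
\]
where $N$ marks outcomes without treatment. All of these are observed except the counterfactual $y_1$. For weights $\lambda$ in the unit simplex $\Delta^{J-1}$, put
\[
\bar x=\sum\lambda_jx_j,\qquad \bar y=\sum\lambda_jy_j,\qquad V=\sum\lambda_j\|y_j-\bar y\|^2.
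\]
The method of \citet{G23} chooses $\lambda$ to minimize $\|x_1-\bar x\|$ and reports $\bar y$. The fit is \emph{perfect} if $x_1=\bar x$.

The causal model is $Y_{jt,N}=h(t,U_j)$, as in \citet{AI}, with $h(t,\cdot)$ read as a map $h_t$ on distributions. If $h_0$ is a bijection of $K$, then
\begin{equation}\label{eq:model}
y_j=\Phi(x_j),\qquad j=1,\ldots,J+1,
\end{equation}
for the \emph{transition} $\Phi=h_1\circ h_0^{-1}$. We only use \eqref{eq:model}. Appendix \ref{app:panel} covers unobservables that change over time.

\subsection{The setting with bounded distortion}
\begin{definition}
For $\Phi:K\to K$, let $\ell=\ell(\Phi)$ and $L=L(\Phi)$ be the best constants in
\[
\ell\|x-x'\|\le\|\Phi x-\Phi x'\|\le L\|x-x'\|,\qquad x,x'\in K.
\]
The class $\mathcal E_D$ consists of the maps with $0<\ell\le L\le D\ell<\infty$, and $\M_D$ consists of the bijections in $\mathcal E_D$. We call $L/\ell$ the distortion.
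\end{definition}

The class $\M_D$ is closed under inversion, and $\M_1$ is the group of surjective scaled isometries. Two kinds of examples will recur.

First, let $g:\R\to\R$ be a production function with slopes in $[\ell,D\ell]$. Then $x\mapsto g\circ x$ belongs to $\M_D$.

Second, let the trend of a unit depend on its whole distribution, so that $\Phi x=x+\zeta(x)$ for a $t$-Lipschitz functional $\zeta:K\to\R$ with $t<1$. This map sends each line $x+\R$ onto itself, and so belongs to $\M_{(1+t)/(1-t)}$. It covers, for instance, income growth that depends on initial inequality, which the changes-in-changes model of \citet{AI} does not allow in general.

\section{Transitions of bounded distortion}
\subsection{The $2$-Wasserstein space in log-odds coordinates}
For $x\in H$, let $m(x)=\int_0^1x$, $x^\circ=x-m(x)$ and $\sigma(x)=\|x^\circ\|$. Let $H^\circ$ be the subspace of functions with mean zero. Write $u\preceq v$ if $v-u\in K$. For quantile functions this is the dispersive order: every interquantile range of $u$ is at most the corresponding range of $v$.

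Parametrize ranks by $p=p(s)=1/(1+e^{-2s})$ for $s\in\R$. The standardized two-point distributions are
\[
e_s=\frac{\mathbf 1_{(p,1)}-(1-p)}{\sqrt{p(1-p)}},\qquad\text{and}\qquad \langle e_s,e_t\rangle=e^{-|s-t|}.
\]
Together with the constants they generate $K$ as a closed convex cone. The \emph{profile} of $x$ is
\[
f_x(s)=\langle x,e_s\rangle=\frac{1}{\sqrt{p(1-p)}}\int_p^1x^\circ(q)\,dq.
\]
It is a rescaled absolute Lorenz curve and determines $x^\circ$.

Call $\psi:\R\to\R$ \emph{$k$-bi-Lipschitz} if $k^{-1}|s-t|\le|\psi(s)-\psi(t)|\le k|s-t|$. Such a map defines a linear operator on $H$ that relabels ranks:
\[
T_\psi1=1,\qquad T_\psi e_s=e_{\psi(s)}.
\]
Lemma \ref{lem:profile} in the appendix shows that $T_\psi$ restricts to an element of $\M_k$. Translations $\psi(s)=s+c$ give Kloeckner's exotic isometries.

\subsection{The structure of bijective transitions}
Every transition in our model is close to a rescaled relabeling of ranks, combined with an affine map of the mean.

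\begin{proposition}[Stable classification]\label{prop:structure}
Let $1\le D<D_*$ and $\Phi\in\M_D$. Then $\Phi$ preserves the number of support points. There are a $D^2$-bi-Lipschitz map $\psi$, a number $\mu$ and a sign $\eta\in\{-1,1\}$ such that, for all $x\in K$,
\begin{gather}
(\ell/D)\,T_\psi x\ \preceq\ \Phi x\ \preceq\ LD\,T_\psi x,\label{eq:sandwich}\\
\big\|\Phi x-\mu-\ell\big(\eta\,m(x)+T_\psi x^\circ\big)\big\|\le6\ell(D-1)\|x\|.\label{eq:linear}
\end{gather}
\end{proposition}

At $D=1$ this is the classification of \citet[Theorem 1.1]{K}, which our proof does not use. For $D>1$, a single affine map approximates $\Phi$ at all scales. The corresponding statement is false even in the Euclidean plane, because of the spirals $z\mapsto ze^{i\eps\log|z|}$ of \citet{John}.

\section{Identification of the counterfactual distribution}
\subsection{Sharp bounds for the synthetic control}
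\begin{theorem}\label{thm:dsc}
Let \eqref{eq:model} hold with $\Phi\in\M_D$ and $1\le D<D_*$, and let $\lambda\in\Delta^{J-1}$.
\begin{enumerate}
\item[(i)] If $\alpha\bar x\preceq x_1\preceq\beta\bar x$ with $0\le\alpha\le\beta$, then $(\alpha/D)\bar y\preceq y_1\preceq\beta D\bar y$. In particular, a perfect fit implies that for all $0<p<q<1$,
\begin{equation}\label{eq:iqr}
D^{-1}\big(\bar y(q)-\bar y(p)\big)\ \le\ y_1(q)-y_1(p)\ \le\ D\big(\bar y(q)-\bar y(p)\big).
\end{equation}
\item[(ii)] Under a perfect fit, with $B=(D^2-1)\sqrt{V/2}$,
\begin{align*}
|m(y_1)-m(\bar y)|&\le B,\\
\|y_1-\bar y\|^2&\le B^2+(D-1)^2\sigma(\bar y)^2,\\
|y_1(q)-\bar y(q)|&\le B+(D-1)\int_0^1|\bar y(q)-\bar y(p)|\,dp\qquad\text{for all }q\in(0,1).
\end{align*}
\item[(iii)] With two controls and a perfect fit, either inequality in \eqref{eq:iqr} can hold with equality and with positive ranges for all $p<q$. The error in the mean can equal $\frac{D-1}{D+1}\sqrt V$ with $V>0$.
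\end{enumerate}
\end{theorem}

Setting $D=1$ under a perfect fit gives $y_1=\bar y$, which is the theorem of \citet{G23}. For $D>1$, part (ii) bounds the average treatment effect and every quantile treatment effect in terms of one sensitivity parameter. The constants do not depend on the number of controls.

\subsection{Identification without pre-treatment fit}
We now ask what the data reveal about $y_1$ when no weights fit. Two transitions cannot be told apart if they agree on the controls, so we define
\[
\omega(D)=\sup\left\{\frac{\|\Phi x_1-\Phi'x_1\|}{L(\Phi)}:\ \Phi,\Phi'\in\M_D,\ \ \Phi x_j=\Phi'x_j\text{ for all }j\ge2\right\}.
\]
This quantity depends only on the pre-treatment distributions. Every counterfactual compatible with the data and the model lies within $L\,\omega(D)$ of the true one. The scale $L$ is at most $D\|y_i-y_j\|/\|x_i-x_j\|$ for any two distinct controls.

\begin{assumption}[Shared symmetries]\label{ass:sym}
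(a) If $x_2,\ldots,x_{J+1}$ all have the same mean, then $x_1$ has that mean. (b) For every $c\in\R$, if the profiles of $x_2,\ldots,x_{J+1}$ are all symmetric about $c$, then so is the profile of $x_1$.
\end{assumption}

Means and profiles are linear in $x$, so a perfect fit implies Assumption \ref{ass:sym}, even if some weights are negative. The assumption is much weaker than a fit. If two controls have different means and the control profiles have no common center of symmetry, it places no restriction on the treated unit.

\begin{theorem}\label{thm:nofit}
The following are equivalent: Assumption \ref{ass:sym} holds; $\omega(1)=0$; $\omega(D)\to0$ as $D\downarrow1$. In that case there are constants $c,C>0$, depending only on the pre-treatment distributions, such that the following hold for $1\le D<D_*$.
\begin{enumerate}
\item[(i)] If $E|Y_{10}|^\gamma<\infty$ for some $\gamma>2$, then $\omega(D)\le C\sqrt{D-1}$.
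\item[(ii)] Suppose that, for some real numbers $b_j$, possibly all zero, the function $r=x_1-\sum b_jx_j$ is locally absolutely continuous and $(p(1-p))^\gamma r'(p)$ is essentially bounded for some $\gamma<3/2$. Then $\omega(D)\le C(D-1)$.
\item[(iii)] If $x_1$ differs from every control, then $\omega(D)\ge c(D-1)$. If all pre-treatment distributions have finite support and $x_1$ jumps at a rank where no control does, then $\omega(D)\ge c\sqrt{D-1}$.
\end{enumerate}
\end{theorem}

Part (ii) applies under a perfect fit, where $r=0$. It also applies without any fit if the treated distribution is, for example, normal, lognormal, or Pareto with finite variance. The supports of the units need not overlap. In general the counterfactual is then not an average of the controls. It is recovered, to the stated accuracy, as $\Phi'x_1$ for any $\Phi'\in\M_D$ that reproduces the controls. The lower bounds come from observationally equivalent models, so no other method attains better rates.

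\subsection{Transitions that are not surjective}
Surjectivity says that every distribution is the image of some initial distribution. The next result shows that both theorems depend on it. Define $\widetilde\omega(D)$ like $\omega(D)$, with $\mathcal E_D$ in place of $\M_D$.

\begin{proposition}\label{prop:emb}
Let $D\ge1$ be arbitrary.
\begin{enumerate}
\item[(i)] If \eqref{eq:model} holds with $\Phi\in\mathcal E_D$ and the fit is perfect, then $\|y_1-\bar y\|\le\sqrt{D^2-1}\,\sqrt V$. The constant $\sqrt{D^2-1}$ is best possible.
\item[(ii)] For all pre-treatment distributions, $\widetilde\omega(D)\ge2\sqrt{1-D^{-2}}\,\min_{j\ge2}\|x_1-x_j\|$.
\item[(iii)] If the controls are not all equal, then $\lim_{D\downarrow1}\widetilde\omega(D)$ is twice the distance from $x_1$ to the affine hull of the controls.
\end{enumerate}
\end{proposition}

Without surjectivity, then, the rate of the synthetic control drops to $\sqrt{D-1}$, and no method does better unless a control coincides with the treated unit. Identification is stable exactly when weights summing to one give a perfect fit.

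\section{Illustration}
Suppose that the fit is perfect and $D=1.1$. By Theorem \ref{thm:dsc}, the counterfactual interquartile range lies between $0.909$ and $1.1$ times the synthetic one. The same holds for every other interquantile range, however narrow or far into the tail. The bias of the average treatment effect is at most $0.149\sqrt V$, whereas Proposition \ref{prop:emb} gives only $0.459\sqrt V$.

Next take a standard normal control, a standard exponential control, and a lognormal treated unit. No weights fit. The controls have different means, however. The normal profile is symmetric only about $0$, and the exponential profile is not symmetric about $0$. Hence Assumption \ref{ass:sym} holds. By Theorem \ref{thm:nofit}, the entire counterfactual distribution is identified at $D=1$, and $\omega(D)$ has exact order $D-1$.

\section{Conclusion}
This article showed that identification in the distributional synthetic controls model is stable under departures from isometry, and that for bijective transitions it does not need a pre-treatment fit. The factor in \eqref{eq:iqr}, the rates in Theorem \ref{thm:nofit} and the constant in Proposition \ref{prop:emb}(i) are optimal. We make no such claim for the threshold $D_*$ or the numerical constant in $B$. All results concern population distributions. Inference that combines them with sampling error is left for future work.

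\appendix
\section{Proofs}
\subsection{Auxiliary results}
We use two classical facts. The Borsuk--Ulam theorem says that every continuous odd map $S^n\to\R^n$ has a zero. Chebyshev's integral inequality says that two nondecreasing square-integrable functions on a bounded interval have nonnegative covariance. Applied to $z-u$ and $z+u$, the latter gives
\begin{equation}\label{eq:cheb}
-z\preceq u\preceq z\quad\Longrightarrow\quad\sigma(u)\le\sigma(z).
\end{equation}

For finite $P\subset\R$, let $H_P$ be the span of $1$ and $\{e_s:s\in P\}$. It consists of the step functions whose jumps lie in $p(P)$. Each $x\in H_P$ has a unique expansion
\[
x=m(x)+\sum_{s\in P}a_s(x)e_s,
\]
where $a_s(x)$ is $\sqrt{p(1-p)}$ times the jump of $x$ at $p=p(s)$. The face $K_P=K\cap H_P$ is given by $a_s\ge0$ for all $s\in P$. It is the closure of the set $K_P^+$ on which all these coefficients are positive. The orthogonal projection $E_P$ onto $H_P$ averages over intervals, so it maps $K$ onto $K_P$. Along increasing sets $P$ with dense union, $E_Px\to x$.

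\begin{lemma}\label{lem:profile}
Let $\mathcal S$ be the Sobolev space $W^{1,2}(\R)$ with inner product $\frac12\int(fg+f'g')$.
\begin{enumerate}
\item[(i)] The map $u\mapsto f_u$ is unitary from $H^\circ$ onto $\mathcal S$.
\item[(ii)] If $\psi$ is $k$-bi-Lipschitz, then $T_\psi$ is well defined, $\|T_\psi^{\pm1}\|\le\sqrt k$ and $T_\psi K=K$. The profile of $T_\psi^*u$ is $f_u\circ\psi$.
\item[(iii)] If $x\in K$ is not constant, then $f_x$ is positive and Lipschitz, and vanishes at $\pm\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $k_t=e^{-|\cdot-t|}$. Integration by parts gives $\langle f,k_t\rangle_{\mathcal S}=f(t)$. So $e_t\mapsto k_t$ preserves inner products between two families with dense spans, and extends to a unitary map $U$. It satisfies $(Uu)(t)=\langle u,e_t\rangle=f_u(t)$.

(ii) A change of variables gives $\|f\circ\psi\|_{\mathcal S}^2\le k\|f\|_{\mathcal S}^2$. The adjoint of $f\mapsto f\circ\psi$ sends $k_s$ to $k_{\psi(s)}$, and so defines $T_\psi$ on $H^\circ$. Its inverse is $T_{\psi^{-1}}$. Both permute the generators of $K$.

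(iii) If $x$ is a step function, then $f_x$ is a nonnegative combination of the $k_t$. Hence $f_x(s)\ge e^{-|s-t|}f_x(t)\ge0$, and this extends to all $x\in K$ by approximation. Since $f_x\not\equiv0$ and $f_x\le\sigma(x)$, positivity and the Lipschitz property follow. Every element of $\mathcal S$ vanishes at $\pm\infty$.
\end{proof}

In the next two lemmas, $\Phi\in\M_D$ with $D<D_*$.

\begin{lemma}\label{lem:atoms}
The distributions $x$ and $\Phi x$ have the same number of support points, counted in $\mathbb N\cup\{\infty\}$.
\end{lemma}
\begin{proof}
Since $\Phi^{-1}\in\M_D$, it suffices to rule out that $y=\Phi x$ has exactly $n<\infty$ support points while $x$ has more. Suppose this happens. Then $y\in K_P^+$ for some $P$ with $\dim H_P=n$.

\smallskip\noindent\emph{Step 1: A ball of dimension $n+1$ around $x$.}
Choose support points $\xi_0<\cdots<\xi_n$ of $x$. Let $W$ be the span of $1$ and the truncations $\min\{\max\{x,\xi_{i-1}\},\xi_i\}$, $i=1,\ldots,n$. Each element of $W$ is $g\circ x$, where $g$ is continuous, linear between the $\xi_i$, and constant on each of the two outer half-lines. If $g\circ x=0$, then $g$ vanishes at every $\xi_i$. Hence $\dim W=n+1$. Moreover, $x+g\circ x\in K$ when the slopes of $g$ are at least $-1$. So there is $\rho>0$ such that
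\[
G(v)=\Phi(x+v)-y
\]
is defined for all $v\in W$ with $\|v\|\le2\rho$. It vanishes only at $v=0$.

Each $G(v)$ is nondecreasing on each of the $n$ intervals where $y$ is constant. Chebyshev's inequality on these intervals gives
\begin{equation}\label{eq:acute}
\langle G(v),G(v')\rangle\ge\langle E_PG(v),E_PG(v')\rangle.
\end{equation}

\smallskip\noindent\emph{Step 2: Two opposite directions whose images make an angle of at most $\pi/2$.}
For $v\in W$ with $\|v\|=\rho$ and $t\in[-1,1]$, put $v_+=(1+t)v$, $v_-=-(1-t)v$, and
\[
F(v,t)=\left((1-t^2)E_P\big(G(v_+)-G(v_-)\big),\ \frac{\|G(v_+)\|-\|G(v_-)\|}{\|G(v_+)\|+\|G(v_-)\|}\right)\in H_P\times\R.
\]
We have $F(v,\pm1)=(0,\pm1)$ for every $v$. So $F$ is a continuous map from the suspension of $S^n$, which is $S^{n+1}$, to $\R^{n+1}$. The antipodal map $(v,t)\mapsto(-v,-t)$ exchanges $v_+$ and $v_-$, so $F$ is odd. By the Borsuk--Ulam theorem it has a zero, necessarily with $|t|<1$.

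At this zero, $v_+$ and $v_-$ are nonzero and point in opposite directions. Their images under $G$ have equal norms and equal projections onto $H_P$. By \eqref{eq:acute}, the images have nonnegative inner product.

\smallskip\noindent\emph{Step 3: Pulling back a segment.}
Parametrize the segment from $G(v_-)$ to $G(v_+)$ by arclength as $w(u)$, $|u|\le u_0$. Step 2 gives $\|w(u)\|=\sqrt{h^2+u^2}$ with $0<u_0\le h$. By convexity $y+w(u)\in K$, so we can define
\[
z(u)=\Phi^{-1}(y+w(u))-x.
\]
This Lipschitz curve joins $v_-$ to $v_+$. It satisfies $\|z\|\ge\|w\|/L$, and $\|z'\|\le1/\ell$ almost everywhere. The curve $z/\|z\|$ joins antipodal points of the unit sphere, and its speed is at most $\|z'\|/\|z\|$. Therefore
\[
\pi\le\int_{-u_0}^{u_0}\frac{\|z'(u)\|}{\|z(u)\|}\,du\le D\int_{-h}^h\frac{du}{\sqrt{h^2+u^2}}=2D\log(1+\sqrt2).
\]
This contradicts $D<D_*$.
\end{proof}

\begin{lemma}\label{lem:faces}
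There is a $D^2$-bi-Lipschitz map $\psi$ such that $\Phi(K_P)=K_{\psi(P)}$ for every finite $P$. For each $s\in P$ there is a number $c_P(s)\in[1/D,D]$ such that
\begin{equation}\label{eq:gaps}
\ell\,c_P(s)\,a_s(x)\le a_{\psi(s)}(\Phi x)\le L\,c_P(s)\,a_s(x)\qquad\text{for all }x\in K_P.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Faces are mapped to faces.}
By Lemma \ref{lem:atoms}, $\Phi$ maps the constants onto the constants. Let $|P|=k\ge1$. The image of a segment in $K_P^+$ is a Lipschitz curve $y_t$ of step functions with exactly $k$ jumps, at ranks $p_1(t)<\cdots<p_k(t)$.

Fix $t$, and let $3\rho$ be the smallest jump of $y_t$. If $t'$ is close to $t$, then $y_{t'}$ takes a value within $\rho$ of each of the $k+1$ values of $y_t$, and so it takes no other values. At every rank between $p_i(t)$ and $p_i(t')$ the two functions then differ by at least $\rho$. Thus
\[
\rho^2|p_i(t')-p_i(t)|\le\|y_{t'}-y_t\|^2=O(|t'-t|^2).
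\]
So $p_i$ has derivative zero everywhere and is constant.

Since $K_P^+$ is convex, it follows that $\Phi(K_P^+)\subset K_{P'}^+$ for a single set $P'$ of size $k$. The same argument for $\Phi^{-1}$ gives equality, and taking closures gives $\Phi(K_P)=K_{P'}$. The bijection $P\mapsto P'$ preserves size and inclusion. It is therefore induced by its action on singletons, which is a bijection $\psi$ of $\R$.

\smallskip\noindent\emph{Step 2: Coefficients are distances to faces.}
Put $w_P(s)=\dist(e_s,H_{P\setminus\{s\}})>0$. Since $E_{P\setminus\{s\}}$ maps $K$ into $K$, every $x\in K_P$ satisfies
\[
\dist(x,K_{P\setminus\{s\}})=\dist(x,H_{P\setminus\{s\}})=w_P(s)\,a_s(x).
\]
By Step 1, the distance from $\Phi x$ to $K_{\psi(P)\setminus\{\psi(s)\}}$ is between $\ell$ and $L$ times this number. This is \eqref{eq:gaps} with
\[
c_P(s)=w_P(s)/w_{\psi(P)}(\psi(s)).
\]
Since $c_{\{s\}}(s)=1$, we have $a_{\psi(s)}(\Phi e_s)\in[\ell,L]$. Taking $x=e_s$ in \eqref{eq:gaps} for general $P$ now gives $c_P(s)\in[1/D,D]$.

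\smallskip\noindent\emph{Step 3: Regularity of $\psi$.}
We have $w_{\{s,t\}}(s)^2=1-e^{-2|s-t|}$. The bound on $c_{\{s,t\}}(s)$ therefore yields
\[
1-e^{-2|\psi(s)-\psi(t)|}\le D^2\big(1-e^{-2|s-t|}\big).
\]
So $\psi$ is continuous and $\limsup_{t\to s}|\psi(t)-\psi(s)|/|t-s|\le D^2$ at every $s$. Hence $\psi$ is $D^2$-Lipschitz. The same holds for $\psi^{-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:structure}}
\begin{proof}
The first claim is Lemma \ref{lem:atoms}. Lemma \ref{lem:faces} gives \eqref{eq:sandwich} for step functions. It extends to all $x\in K$ because $\Phi$ and $T_\psi$ are continuous and $K$ is closed. By \eqref{eq:sandwich}, \eqref{eq:cheb} and $\|T_\psi\|\le D$,
\begin{equation}\label{eq:centered}
\|(\Phi x)^\circ-\ell T_\psi x^\circ\|\le\ell(D^2-1)D\,\sigma(x)\le5\ell(D-1)\sigma(x).
\end{equation}

On constants, $\Phi$ acts as a monotone bijection $g$ of $\R$ whose slopes have absolute value in $[\ell,L]$. Let $\mu=g(0)$, and let $\eta$ be the sign of the slopes. Fix $x$, and write $m=m(x)$ and $\sigma=\sigma(x)$. Then
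\[
|g(m)-\mu-\eta\ell m|\le\ell(D-1)|m|.
\]
Choose constants $b_\pm$ with $g(b_\pm)=g(m)\pm\ell\sigma$. Then $\sigma/D\le|b_\pm-m|\le\sigma$ and $\|x-b_\pm\|^2=\sigma^2+(b_\pm-m)^2$. So both numbers $\|\Phi x-g(b_\pm)\|^2$ lie between $\ell^2\sigma^2(1+D^{-2})$ and $2D^2\ell^2\sigma^2$. Taking their difference gives
\[
4\ell\sigma\,|m(\Phi x)-g(m)|\le\ell^2\sigma^2(2D^2-1-D^{-2})\le3\ell^2\sigma^2(D^2-1).
\]
Hence $|m(\Phi x)-g(m)|\le2.1\,\ell(D-1)\sigma$, which also holds when $\sigma=0$. Together with \eqref{eq:centered}, this bounds the square of the left side of \eqref{eq:linear} by
\[
\ell^2(D-1)^2\big[(|m|+2.1\sigma)^2+25\sigma^2\big]\le36\,\ell^2(D-1)^2\|x\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dsc}}
\begin{proof}
\emph{Part (i).} Suppose first that $x_1,\ldots,x_{J+1}$ lie in a common face $K_P$. The number $c_P(s)$ in \eqref{eq:gaps} is the same for all units. So for each $s\in P$,
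\[
a_{\psi(s)}(y_1)\le Lc_P(s)\,a_s(x_1)\le\beta Lc_P(s)\sum\lambda_ja_s(x_j)\le\beta D\sum\lambda_ja_{\psi(s)}(y_j).
\]
All $y_j$ lie in $K_{\psi(P)}$, so $y_1\preceq\beta D\bar y$. The lower bound follows in the same way.

In general, $E_P$ is linear and preserves $\preceq$, so the functions $E_Px_j$ satisfy the hypothesis. Apply the first case to them and let $P$ increase to a dense set. The conclusion passes to the limit because $\Phi$ is continuous and $K$ is closed. By left-continuity, \eqref{eq:iqr} holds at all ranks.

\smallskip\noindent\emph{Part (ii).} Put $V_0=\sum\lambda_j\|x_j-\bar x\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2$. The same formula holds for $V$, so $\ell^2V_0\le V$. Since $x_1=\bar x$,
\[
\sum\lambda_j\|z-x_j\|^2=\|z-x_1\|^2+V_0\qquad\text{for all }z\in H.
\]
Apply this to $z_\pm=\Phi^{-1}(y_1\pm t)$ with $t>0$, for which $t/L\le\|z_\pm-x_1\|\le t/\ell$. It shows that both numbers $\sum\lambda_j\|y_1\pm t-y_j\|^2$ lie between $D^{-2}t^2+\ell^2V_0$ and $D^2t^2+L^2V_0$. Taking their difference gives
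\[
4t\,|m(y_1)-m(\bar y)|\le(D^2-D^{-2})t^2+(L^2-\ell^2)V_0\le(D^2-1)(2t^2+V).
\]
Dividing by $4t$ and taking the infimum over $t$ gives the bound $B$ for the mean.

By part (i), $u=y_1-\bar y$ satisfies $-(D-1)\bar y\preceq u\preceq(D-1)\bar y$. The second bound now follows from \eqref{eq:cheb}, and the third from $u(q)=m(u)+\int_0^1(u(q)-u(p))\,dp$.

\smallskip\noindent\emph{Part (iii).} Let $x_1(q)=2q-1$, with controls $x_1\pm2$ and equal weights. Take $\Phi x=g\circ x$, where $g$ is continuous and odd, with slope $D$ on $[-1,1]$ and slope $1$ elsewhere. Then $\bar y=x_1$ and $y_1=D\bar y$. Replacing the slope $D$ by $1/D$ gives $y_1=\bar y/D$.

For the mean, take $x_1=0$, controls $\pm1$, equal weights, and $g(u)=\max\{u,Du\}$. The error is $(D-1)/2$, and $\sqrt V=(D+1)/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nofit}}
\begin{proof}
Write $f_j=f_{x_j}$ and $\eps=D-1$. Constants $C$ depend only on the pre-treatment distributions and may change from line to line. Let $R_c$ be the operator $T_\psi$ for $\psi(s)=2c-s$. By Lemma \ref{lem:profile} it is a unitary involution, and $R_cx=x$ exactly when $f_x$ is symmetric about $c$.

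\smallskip\noindent\emph{Step 1: Necessity.}
If Assumption \ref{ass:sym}(a) fails, the isometry $x\mapsto2m(x_2)-m(x)+x^\circ$ fixes the controls and moves $x_1$. If (b) fails, some $R_c$ does so. In both cases, comparison with the identity gives $\omega(1)>0$. Also, $\omega$ is nondecreasing, so $\omega(D)\to0$ implies $\omega(1)=0$. From now on we impose Assumption \ref{ass:sym}.

\smallskip\noindent\emph{Step 2: Reduction to a relabeling of ranks.}
If all controls are constant, their profiles vanish. Then (b) makes $f_1$ symmetric about every point, so $f_1=0$ and $x_1$ is constant. If these controls are also all equal, (a) gives $x_1=x_2$ and $\omega=0$. We exclude this last case.

Let $\Phi,\Phi'\in\M_D$ agree on the controls, and put $\Theta=\Phi^{-1}\circ\Phi'\in\M_{D^2}$. Since $\|\Phi x_1-\Phi'x_1\|\le L(\Phi)\|\Theta x_1-x_1\|$, it suffices to bound $\|\Theta x_1-x_1\|$.

The map $\Theta$ fixes the controls, and by Lemma \ref{lem:atoms} for $\Phi$ and $\Phi'$ it maps the constants onto the constants. So it preserves a positive distance, either between two controls or from a control to the set of constants. Hence
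\[
D^{-2}\le\ell(\Theta)\le1\le L(\Theta)\le D^2.
\]
In particular $\|\Theta x_1-x_1\|\le(1+D^2)\|x_1-x_2\|$. For the upper bounds we may therefore assume that $\eps$ is small, and in particular that $D^2<D_*$.

Proposition \ref{prop:structure}, applied to $\Theta$, gives $\mu$, $\eta$ and a $D^4$-bi-Lipschitz map $\psi$ with
\[
\|\Theta x_j-\mu-\eta\,m(x_j)-T_\psi x_j^\circ\|\le C\eps,\qquad j=1,\ldots,J+1.
\]
For the controls this gives $|\mu+\eta\,m(x_j)-m(x_j)|\le C\eps$. By (a), $m(x_1)$ is an affine combination of the control means, so the same bound holds for $j=1$. We conclude that
\begin{equation}\label{eq:reduce}
\|\Theta x_1-x_1\|\le C\eps+\|T_\psi x_1-x_1\|,\qquad\|T_\psi x_j-x_j\|\le C\eps\quad(j\ge2).
\end{equation}
If all controls are constant, then so is $x_1$, and all upper bounds follow. So assume that $x_2$ is not constant.

\smallskip\noindent\emph{Step 3: The controls force $\psi$ to be near the identity.}
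Suppose the control profiles have a common center of symmetry $c_0$. By (b), $R_{c_0}$ fixes all of $x_1,\ldots,x_{J+1}$, so replacing $\psi$ by $\psi(2c_0-\cdot)$ leaves \eqref{eq:reduce} unchanged. In this case we arrange that $\psi$ is increasing.

Let $\kappa=1$ if $\psi$ is increasing and $\kappa=-1$ otherwise, and put $b=\psi(0)$. Then $|\psi(s)-b-\kappa s|\le C\eps|s|$. By \eqref{eq:reduce} and $\|T_\psi^*T_\psi-I\|\le D^4-1$, each control satisfies
\[
f_j(\psi(s))=\langle x_j,T_\psi e_s\rangle=\langle T_\psi x_j,T_\psi e_s\rangle+O(\eps)=f_j(s)+O(\eps),
\]
uniformly in $s$. Profiles are Lipschitz, so
\begin{equation}\label{eq:almost}
|f_j(b+\kappa s)-f_j(s)|\le C\eps(1+|s|),\qquad s\in\R,\ j\ge2.
\end{equation}

Consider any sequence of triples $(\eps_n,\kappa_n,b_n)$ arising in this way with $\eps_n\to0$. Setting $s=0$ gives $f_2(b_n)\to f_2(0)>0$, so $b_n$ is bounded by Lemma \ref{lem:profile}(iii). Every limit point $(\kappa,b)$ satisfies $f_j(b+\kappa s)=f_j(s)$ for all $s$ and all $j\ge2$. If $\kappa=-1$, then $b/2$ is a common center of symmetry. But in that case we arranged $\kappa_n=1$. So $\kappa=1$, and then $b=0$ because $f_2$ is not periodic.

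Thus, uniformly over $\Phi$ and $\Phi'$, we have $\kappa=1$ for small $\eps$ and $b\to0$ as $\eps\to0$. Fix $u>0$ with $f_2(u)\ne f_2(0)$. Since $f_2$ is Lipschitz,
\[
\int_0^u\big(f_2(s+b)-f_2(s)\big)\,ds=b\big(f_2(u)-f_2(0)\big)+O(b^2).
\]
By \eqref{eq:almost} the left side is $O(\eps)$. Hence $|b|\le C\eps$ for small $\eps$, and
\begin{equation}\label{eq:psi}
|\psi(s)-s|\le C\eps(1+|s|),\qquad s\in\R.
\end{equation}

Now $\|T_\psi e_s-e_s\|^2\le2|\psi(s)-s|$, the operators $T_\psi$ are uniformly bounded, and the $e_s$ span a dense subspace of $H^\circ$. So \eqref{eq:psi} gives $\|T_\psi x_1-x_1\|\to0$ as $\eps\to0$, uniformly over $\Phi$ and $\Phi'$. By \eqref{eq:reduce}, $\omega(D)\to0$. This completes the proof of the equivalences.

\smallskip\noindent\emph{Step 4: Rates.}
Let $r\in H$ have locally bounded variation. Let $\nu_r$ be the measure $\sqrt{p(1-p)}\,dr(p)$, written in the coordinate $s$. If $u\in H^\circ$ has a compactly supported profile, integration by parts gives $\langle r,u\rangle=\int f_u\,d\nu_r$. By Lemma \ref{lem:profile} and the density of $C_c^\infty(\R)$ in $\mathcal S$,
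\begin{equation}\label{eq:dual}
\|T_\psi r-r\|=\sup\left\{\int(f\circ\psi-f)\,d\nu_r:\ f\in C_c^\infty(\R),\ \|f\|_{\mathcal S}\le1\right\}.
\end{equation}
Note that $p(1-p)$ is comparable to $e^{-2|s|}$.

For (i), take $r=x_1$. Markov's inequality gives $|x_1(p)|\le C(p(1-p))^{-1/\gamma}$. Hence $\nu_r([n,n+1))\le Ce^{-(1-2/\gamma)|n|}$ for all integers $n$. By the Cauchy--Schwarz inequality and \eqref{eq:psi},
\[
|f(\psi(s))-f(s)|\le\sqrt{2|\psi(s)-s|}\le C\sqrt{\eps(1+|s|)}.
\]
So \eqref{eq:dual} is at most $C\sqrt\eps$, and \eqref{eq:reduce} gives (i).

For (ii), take $r$ as in the statement. By \eqref{eq:reduce}, $\|\Theta x_1-x_1\|\le C\eps+\|T_\psi r-r\|$. The measure $\nu_r$ has density $2(p(1-p))^{3/2}r'(p)$, which decays exponentially in $|s|$. For $\theta\in[0,1]$, the map $\psi_\theta(s)=(1-\theta)s+\theta\psi(s)$ has slope at least $D^{-4}$, and
\[
f(\psi(s))-f(s)=(\psi(s)-s)\int_0^1f'(\psi_\theta(s))\,d\theta.
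\]
By \eqref{eq:psi} and a change of variables, $(f\circ\psi-f)/(1+|s|)$ has norm at most $C\eps$ in $L^2(\R)$. The Cauchy--Schwarz inequality then bounds \eqref{eq:dual} by $C\eps$.

\smallskip\noindent\emph{Step 5: Lower bounds.}
Let $\Phi$ be the identity, and put $d(x)=\min_{j\ge2}\|x-x_j\|$. The map $\Phi'x=x+\frac{D-1}{D+1}d(x)$ belongs to $\M_D$ and fixes the controls. Hence $\omega(D)\ge\frac{D-1}{D+1}d(x_1)$.

In the finitely supported case, let $x_1$ jump at $p(s_0)$ while no control does. Choose $\rho>0$ such that no unit jumps at $p(s)$ for $0<|s-s_0|<\rho$. The map
\[
\psi(s)=s+(1-1/D)\max\{\rho-|s-s_0|,0\}
\]
is $D$-bi-Lipschitz, and $T_\psi\in\M_D$ fixes the controls. Therefore
\[
\omega(D)\ge\|T_\psi x_1-x_1\|=a_{s_0}(x_1)\sqrt{2-2e^{-\rho(1-1/D)}}\ge c\sqrt{D-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:emb}}
\begin{proof}
\emph{Step 1: Upper bounds.}
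For any real weights that sum to one,
\begin{equation}\label{eq:identity}
\|y_1-\bar y\|^2=\sum\lambda_j\|y_1-y_j\|^2-\tfrac12\sum_{i,j}\lambda_i\lambda_j\|y_i-y_j\|^2.
\end{equation}
Under the hypotheses of (i), the first term is at most $L^2V_0\le D^2V$, with $V_0$ as in the proof of Theorem \ref{thm:dsc}. The subtracted term is $V$. This proves the inequality in (i).

For (iii), choose real weights for which $\bar x$ is the projection of $x_1$ onto the affine hull of the controls, and let $R=\|x_1-\bar x\|$. Comparing \eqref{eq:identity} with the same identity for the $x_j$ gives
\[
\|y_1-\bar y\|^2\le L^2\big(R^2+C(D-1)\big).
\]
Two transitions that agree on the controls have the same $\bar y$. Since two controls are distinct, they also satisfy $L(\Phi')\le D\ell(\Phi')\le DL(\Phi)$. Hence $\limsup_{D\downarrow1}\widetilde\omega(D)\le2R$.

\smallskip\noindent\emph{Step 2: Making room for one more direction.}
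We use a slowly varying quadratic partition of unity, as in the IMS localization formula \citep{CFKS}. For a bounded Lipschitz function $\chi$, let $A_\chi$ be the operator on $H^\circ$ whose adjoint multiplies profiles by $\chi$. Then $A_\chi e_s=\chi(s)e_s$ and $\|A_\chi\|\le\|\chi\|_\infty+\|\chi'\|_\infty$. The identity
\[
\langle\chi f,g\rangle_{\mathcal S}-\langle f,\chi g\rangle_{\mathcal S}=\tfrac12\int\chi'(fg'-f'g)
\]
shows that $\|A_\chi-A_\chi^*\|\le\|\chi'\|_\infty$.

Let $\theta$ equal $0$ on $(-\infty,-M]$ and $\pi/2$ on $[M,\infty)$, and be linear in between. Since $A_{\cos\theta}^2+A_{\sin\theta}^2=I$,
\[
\|A_{\cos\theta}u\|^2+\|A_{\sin\theta}u\|^2=(1+O(1/M))\|u\|^2.
\]
Let $S_\pm$ be the unitary operators with $S_\pm e_s=e_{s\pm2M}$, and define
\[
\Lambda(u,t)=S_-A_{\cos\theta}u+te_0+S_+A_{\sin\theta}u,\qquad u\in H^\circ,\ t\in\R.
\]
The three terms lie in the closed spans of the $e_s$ with $s\le-M$, $s=0$ and $s\ge M$, respectively.

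Let $a\le b$. If $v$ lies in the closed span of $\{e_s:s\le a\}$ and $w$ in that of $\{e_s:s\ge b\}$, then $\langle v,w\rangle=e^{a-b}\langle v,e_a\rangle\langle e_b,w\rangle$, as one checks on generators. So the pairwise cosines of the three terms are at most $e^{-M}$ in absolute value, and
\[
\|\Lambda(u,t)\|^2=(1+O(1/M))(\|u\|^2+t^2).
\]
Moreover, $\Lambda(u,t)\in K$ whenever $u\in K$ and $t\ge0$.

\smallskip\noindent\emph{Step 3: Sharpness in (i), and part (ii).}
We may assume $D>1$. Let $0<\tau<\sqrt{D^2-1}$, $d(x)=\min_{j\ge2}\|x-x_j\|$ and $d_1=d(x_1)$. Define maps from $K$ to $K$ by
\[
\Phi_\pm x=m(x)+\Lambda\big(x^\circ,\ \tau(d_1\pm\min\{d(x),d_1\})\big).
\]
They satisfy $\ell\ge1-O(1/M)$ and $L\le\sqrt{1+\tau^2}+O(1/M)$, so they belong to $\mathcal E_D$ for large $M$. They agree on the controls, and $\|\Phi_+x_1-\Phi_-x_1\|=2\tau d_1$. Letting $M\to\infty$ and then $\tau\uparrow\sqrt{D^2-1}$ proves (ii).

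For $x_1=0$ and controls $\pm1$ with equal weights, $\Phi_+$ gives $V=1$ and $\|y_1-\bar y\|=\tau$. So the constant in (i) is best possible.

\smallskip\noindent\emph{Step 4: The lower bound in (iii).}
We adapt John's spiral. Take $\bar x$ and $R$ from Step 1, assume $R>0$, and put $u=(x_1-\bar x)/R$. Choose a step function $v$ of norm one that is orthogonal to $x_1,\ldots,x_{J+1}$. Both $u$ and $v$ lie in $K-K$. They are orthogonal to each other and to $x_j-\bar x$ for all $j\ge2$.

Let $O_\vartheta$ rotate the plane of $u$ and $v$ by the angle $\vartheta$ and fix its orthogonal complement. For $\delta>0$, put
\[
\vartheta(t)=\max\{\pi/2-\delta\log^+(t/R),0\},\qquad\Psi_\pm(h)=O_{\pm\vartheta(\|h\|)}h.
\]
The maps $\Psi_+$ and $\Psi_-$ are mutually inverse on $H$. For $0<\|h\|\le\|h'\|$,
\[
\|\Psi_\pm h-\Psi_\pm h'\|\le\|h-h'\|+\delta\|h\|\log\frac{\|h'\|}{\|h\|}\le(1+\delta)\|h-h'\|.
\]
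The displacements $\Psi_\pm h-h$ form a bounded subset of the plane of $u$ and $v$. Write $u=u'-u''$ and $v=v'-v''$ with all four functions in $K$. If $z$ is a large multiple of $u'+u''+v'+v''$, then
\[
\Phi_\pm x=z+\bar x+\Psi_\pm(x-\bar x)
\]
maps $K$ into $K$, with distortion at most $(1+\delta)^2$. The two maps agree on the controls, and $\|\Phi_+x_1-\Phi_-x_1\|=2R$. Letting $\delta\to0$ gives $\widetilde\omega(D)\ge2R$ for every $D>1$.
\end{proof}

\section{An additional result for the panel model}\label{app:panel}
\citet{G23} also considers the model $Y_{jt,N}=h(t,U_{jt})$, in which the unobservables evolve in a way that preserves weights. Let $u_{jt}$ be the quantile function of $U_{jt}$. Suppose that $u_{j1}=\Gamma(u_{j0})$ for a map $\Gamma:K\to K$ that commutes with convex combinations, and that $h_t\in\M_{D_t}$ with $D_t<D_*$ for $t=0,1$. Under a perfect fit, \eqref{eq:iqr} then holds with $D=D_0D_1$. No bound on the distortion of $\Gamma$ is needed.

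To see this, put $\bar u_t=\sum\lambda_ju_{jt}$. Theorem \ref{thm:dsc}(i) for $h_0^{-1}$ gives $u_{10}\preceq D_0\bar u_0$ and $\bar u_0\preceq D_0u_{10}$. If $u,v\in K$ satisfy $u\preceq\beta v$ with $\beta>1$, then $v=\beta^{-1}u+(1-\beta^{-1})w$ for some $w\in K$, and so $\Gamma u\preceq\beta\Gamma v$. Letting $\beta\downarrow D_0$ gives $D_0^{-1}\bar u_1\preceq u_{11}\preceq D_0\bar u_1$. Theorem \ref{thm:dsc}(i) for $h_1$ now gives the claim.

\end{document}
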